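\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\hk}{\mathcal H_K}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\kmac}{\widehat\eta_n}
\newcommand{\hs}{\widehat\sigma}
\newcommand{\hp}{\widehat p}
\newcommand{\tW}{\widetilde W}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{o_{\P}}
\newcommand{\Op}{O_{\P}}
\newcommand{\pto}{\overset{\P}{\longrightarrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

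\title{Sharp Permutation Tails and Efficiency of Graph-Based\\ Measures of Association on General Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-based measures of association, such as the kernel measure (KMAc) of Deb, Ghosal and Sen, are widely regarded as inefficient test statistics. We find the exponents of their permutation $p$-values, with exact constants, for covariates in any separable metric space. The results cover fixed alternatives as well as alternatives arbitrarily close to the contiguous range. They rest on a finite-sample inequality that holds for every data set, graph and kernel. Up to explicit corrections, it bounds the probability that the permuted coefficient exceeds $t$ by $\exp\{-nR(t)\}$, where $R$ is Shannon's rate--distortion function of the kernel features. One graph statistic $v_n$, equal to $1/k$ for a $k$-regular graph, marks a phase transition: the exponent has order $nt$ when $t\gg v_n$ and is of smaller order when $t\ll v_n$. If $v_n\to0$, as for Euclidean nearest neighbor graphs with $k\to\infty$, the exact Bahadur slope at association $\eta$ is $2R(\eta)$, and no test can guarantee more. Along local alternatives outside the contiguous range, KMAc on a regular graph of suitable degree is at least as efficient as HSIC with the same response kernel and any bounded covariate kernel. In the two-sample problem it is fully efficient in every bounded direction. One exact test attains these exponents without a choice of $k$.
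\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ with law $\mu$ on $\X\times\Y$ and marginals $\mu_X,\mu_Y$. A coefficient computed from such a sample is usually given two jobs. It should describe how strongly $Y$ depends on $X$, and it should supply a $p$-value for the hypothesis of independence. This paper determines how the two are related for coefficients built from kernels and geometric graphs.

The bivariate normal model shows what an answer should look like. If the correlation is $r$, the two-sided $p$-value of Pearson's coefficient is $\exp\{\frac n2\log(1-r^2)+\op(n)\}$. The evidence per observation is a function of the strength of association alone. It also equals the mutual information $I(\mu)=\KL(\mu\|\mu_X\otimes\mu_Y)$, which no test can exceed \cite{Bahadur}.

Building on \cite{Chatterjee,AC}, Deb, Ghosal and Sen \cite{DGS} constructed a coefficient that does the first job on general spaces. Take a kernel $K$ on $\Y$ and a graph on $X_1,\dots,X_n$, for example the $k$-nearest neighbor graph ($k$-NNG). Let $\mathcal N_i$ be the set of neighbors of $i$ and $d_i=|\mathcal N_i|$. Their \emph{kernel measure of association} (KMAc) is
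\begin{equation}\label{eq:kmac}
\kmac=\frac{\frac1n\sum_i d_i^{-1}\sum_{j\in\mathcal N_i}K(Y_i,Y_j)-\frac1{n(n-1)}\sum_{i\ne j}K(Y_i,Y_j)}{\frac1n\sum_iK(Y_i,Y_i)-\frac1{n(n-1)}\sum_{i\ne j}K(Y_i,Y_j)} .
\end{equation}
For characteristic $K$, its limit $\eta_K(\mu)$ is $0$ exactly under independence and $1$ exactly under functional dependence. When the degrees are bounded, statistics of this type do the second job poorly \cite{Bhatt,SDH}. In \cite[Remark 4.3]{DGS} it is suggested that efficiency might be recovered by letting $k$ grow, and the matter is left open. We therefore ask:

\begin{quote}\it
How much evidence against independence does a given value of KMAc carry, and which graphs extract all of it?
\end{quote}

For a permutation $\pi$, let $\kmac^\pi$ be \eqref{eq:kmac} with $Y_{\pi(i)}$ in place of $Y_i$ and with the graph unchanged. Put
\[
L_n(t)=-\log\frac{\#\{\pi:\kmac^\pi\ge t\}}{n!},\qquad L_n=L_n(\kmac).
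\]
Thus $e^{-L_n}$ is the exact permutation $p$-value. We call $L_n$ the \emph{evidence}. Twice the limit of $L_n/n$ is the exact Bahadur slope. Here is the simplest case of our answer; it follows from Theorem~\ref{thm:fixed} and Proposition~\ref{prop:graphs}.

\begin{prop}\label{prop:intro}
Suppose $X$ has a density on $\R^d$, $\E K(Y,Y)<\infty$, $K(\cdot,Y)$ is not a.s.\ constant, and $\eta_K(\mu)<1$. Use the $k$-NNG with $k\to\infty$ and $k=o(n)$. Then
\[
L_n/n\pto R(\eta_K(\mu)),
\]
where $R(t)$ is the least mutual information $I(U;Y)$ of a variable $U$ that explains a fraction $t$ of the variance of $K(\cdot,Y)$.
\end{prop}

The function $R$ does not depend on the dimension, on the law of $X$, or on how fast $k$ grows. Our general results are as follows.

\begin{enumerate}
\item An explicit lower bound for $L_n(t)$, in terms of the empirical version of $R$, holds for every data set, graph and kernel (Theorem~\ref{thm:finite}). The graph enters only through one number $v_n$, which is $1/k$ for a $k$-regular graph.
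\item On any separable metric space, $L_n(t)/n\to R(t)$ for all $t$ if $v_n\to0$. For bounded kernels and under a nondegeneracy condition, $v_n\to0$ is also necessary (Theorem~\ref{thm:fixed}). Such graphs make KMAc a maximin test at all strengths of association at once (Corollary~\ref{cor:maximin}).
\item For weak association the threshold is $t\asymp v_n$. The evidence has order $nt$ far above the threshold and is $o(nt)$ far below it (Theorem~\ref{thm:weak}). On a regular graph, the number of neighbors must therefore exceed the reciprocal of the association.
\item Consider alternatives at distance $\theta_n\to0$ from independence, where $\sqrt n\theta_n\to\infty$ arbitrarily slowly. With a suitable degree, KMAc has an explicit positive efficiency. It is never smaller than that of the Hilbert--Schmidt independence criterion (HSIC, \cite{Gretton}) with the same kernel on $\Y$, whatever bounded kernel HSIC uses on $\X$. For binary $Y$ it equals $1$ (Theorem~\ref{thm:eff}).
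\item A single exact test attains the exponents in 2 and 4 without a choice of $k$ (Corollary~\ref{cor:adapt}).
\end{enumerate}

\subsection{Related works}

The power of graph-based statistics has mostly been studied at a fixed level. Bhattacharya \cite{Bhatt} showed that two-sample tests on stabilizing graphs have zero Pitman efficiency. Chatterjee's coefficient is rate-suboptimal \cite{SDH}, with detection boundary $n^{-1/4}$ \cite{ADN}. Lin and Han \cite{LH} improved this rate by using many neighbors. For scalar variables and $k$-regular graphs, Cai, Guo and Zhu \cite{CGZ} recently obtained the boundary $(nk)^{-1/4}$ and showed the importance of balanced degrees. Dette and Han \cite{DH} study the separate question of semiparametric efficiency in estimation. These papers work in the range of the normal approximation. Our main results concern the tail beyond that range, where the exponent is no longer quadratic in $t$.

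Bahadur efficiencies are known for classical independence tests \cite{Nikitin}, for pattern-based tests \cite{BG}, and for an $L_1$ test \cite{BD}. Our criterion for local alternatives is a form of Kallenberg's intermediate efficiency \cite{Kall}. It is known from goodness-of-fit testing that tests with a growing number of degrees of freedom behave very differently under the Pitman, intermediate and Bahadur criteria \cite{QR,IL}. We know of no earlier exact slope or intermediate efficiency for KMAc or for the nearest neighbor two-sample tests of \cite{Schilling,Henze}.

For fixed $t$, our upper bound on the tail is a mean-field statement in the spirit of \cite{CD,BM}. The condition $\sum_i d_i^{-1}=o(n)$ corresponds to that of Basak and Mukherjee \cite{BM}. Those results treat product measures with additive errors in the exponent. We need permutations, Hilbert-valued features, and an error that is small \emph{relative} to an exponent that may diverge arbitrarily slowly. Our proof borrows two ideas: conditioning on a random set of coordinates, as in correlation rounding \cite{JKR}, and decoupling a quadratic form along a random set, as in the proof of the Hanson--Wright inequality in \cite{RV}. It also uses the sharp entropy inequality of Bristiel and Caputo \cite{BC}.

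\subsection{Organization}

Section~\ref{sec:pop} defines $R$, and Section~\ref{sec:finite} gives the finite-sample inequality. Sections~\ref{sec:fixed} and~\ref{sec:weak} treat fixed and weak association. Appendix~\ref{app:main} proves the main results, using the lemmas of Appendix~\ref{app:lem} and the known facts listed in Appendix~\ref{app:aux}.

\section{The evidence function $R$ --- the population version}\label{sec:pop}

Throughout, $(\X,\rho)$ is a separable metric space and $\mu_X$ is nonatomic. The space $\Y$ is any measurable space, and $K$ is a measurable kernel on it with a separable reproducing kernel Hilbert space $\hk$. We assume $\E K(Y,Y)<\infty$ and write
\[
\phi(y)=K(\cdot,y),\quad m=\E\phi(Y),\quad \sigma^2=\E\|\phi(Y)-m\|^2>0,\quad
\eta_K(\mu)=\frac{\E\|\E[\phi(Y)\mid X]-m\|^2}{\sigma^2}.
\]
For a measure $q$ we write $q(f)=\int f\,dq$.

\begin{defn}
A \emph{splitting} of a probability measure $\nu$ is a random probability measure $q$ with finitely many values and $\E q=\nu$. For $0\le t<1$, let
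\[
R(t)=\inf\big\{\E\,\KL(q\|\mu_Y):\ q\text{ is a splitting of }\mu_Y,\ \E\|q(\phi)-m\|^2\ge t\sigma^2\big\}.
\]
\end{defn}

A splitting is the conditional law of $Y$ given a finite-valued variable $U$, and then $\E\,\KL(q\|\mu_Y)=I(U;Y)$. Hence $R(t)$ is Shannon's rate--distortion function \cite{Shannon} of $\phi(Y)$ under squared error, at distortion $(1-t)\sigma^2$.

For bounded $K$ we need two constants. Let $\lambda_1$ be the largest eigenvalue of the covariance operator of $\phi(Y)$, and let
\[
\lambda_*=\sup_q\frac{\|q(\phi)-m\|^2}{2\,\KL(q\|\mu_Y)},
\]
where $q\ne\mu_Y$ ranges over probability measures with bounded density with respect to $\mu_Y$. This is the sub-Gaussian variance proxy of $\phi(Y)$. The next result is proved in Appendix~\ref{pf:R}.

\begin{prop}\label{prop:R}
\emph{(i)} $R$ is finite, convex and continuous on $[0,1)$, with $R(0)=0$ and $R(t)>0$ for $t>0$.

\emph{(ii)} $R(t)=\inf\{I(\nu):\ \nu\text{ has marginals }\mu_X,\mu_Y\text{ and }\eta_K(\nu)=t\}$.

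\emph{(iii)} If $K$ is bounded, then $\lambda_1\le\lambda_*\le\sup_yK(y,y)$ and $R(t)\ge\sigma^2t/(2\lambda_*)$. The ratio of the two sides of the last inequality tends to $1$ as $t\to0$.
\end{prop}

\begin{remark}[Two samples]\label{rem:two}
Let $Y$ be uniform on $\{0,1\}$ and $K(y,y')=\mathbf 1\{y=y'\}$. If $q(\{1\})=(1+x)/2$, then $\|q(\phi)-m\|^2=\sigma^2x^2$, and $\KL(q\|\mu_Y)=\sum_{j\ge1}x^{2j}/\{2j(2j-1)\}$ is convex in $x^2$. By Jensen's inequality,
\[
R(t)=\tfrac12(1+\sqrt t)\log(1+\sqrt t)+\tfrac12(1-\sqrt t)\log(1-\sqrt t).
\]
\end{remark}

\begin{remark}[Chatterjee's measure]\label{rem:cha}
Let $Y$ be uniform on $[0,1]$ and $K(y,y')=\min(y,y')$, so that $\eta_K$ is the limit of Chatterjee's coefficient. Here $\sigma^2=1/6$, $\lambda_1=\pi^{-2}$ and $\|f\|^2=\int (f')^2$ for $f\in\hk$. If $f-\int f=\sum_ja_j\sqrt2\cos(j\pi y)$, Proposition~\ref{aux:LM} gives
\[
\log\int e^{f-\int f}\le\tfrac12\sum_j j^2a_j^2=\frac{\|f\|^2}{2\pi^2}.
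\]
By \eqref{eq:DV}, $\lambda_*=\lambda_1$. Hence $R(t)\ge\pi^2t/12$, with asymptotic equality as $t\to0$.
\end{remark}

\section{A finite-sample bound for the permutation tail}\label{sec:finite}

The graph may be directed or undirected. It has no loops, and $d_i\ge1$ for all $i$. Define
\begin{equation}\label{eq:v}
W_{ij}=\frac{\mathbf 1\{j\in\mathcal N_i\}}{d_i},\qquad c_j=\sum_iW_{ij},\qquad
v_n=\underbrace{\frac1n\sum_i\frac1{d_i}}_{v_{n,1}}+\underbrace{\frac1n\sum_j(c_j-1)^2}_{v_{n,2}} .
\end{equation}
The first term is small when the degrees are large. The second is small when all observations are used about equally often as neighbors. For undirected graphs, $v_n=\tilde g_1+\tilde g_2-1$, where $\tilde g_1,\tilde g_2$ are the quantities in the null variance of \cite[Theorem 4.1]{DGS}. Regular graphs are always taken to be undirected, so that $c_j=1$ and $v_n=1/k$.

Let $\hs^2$ and $\widehat R$ be $\sigma^2$ and $R$ computed from the empirical law $\widehat\mu_Y$ of $Y_1,\dots,Y_n$. Our main inequality is deterministic (see Appendix~\ref{pf:finite} for a proof).

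\begin{theorem}\label{thm:finite}
Take any graph, any kernel and any $Y_1,\dots,Y_n$ with $\hs>0$. Let $M\ge2\max_i\sqrt{K(Y_i,Y_i)}$ and $0<t\le1$, and put
\[
\eps=\Big(\frac{M^2v_n}{\hs^2t}\Big)^{1/3}.
\]
If $\eps\le1/4$, then
\begin{equation}\label{eq:finite}
L_n(t)\ \ge\ n\Big(1-\frac1{\log(n/2)}\Big)\,\widehat R\big((1-4\eps)^2t\big).
\end{equation}
\end{theorem}

There is no additive error and no dependence on the dimension of $\hk$. The bound is therefore informative even when $nt$ grows more slowly than $\log n$.

\begin{remark}[Why a rate--distortion function appears]
Choose a permutation at random among those with $\kmac^\pi\ge t$, and reveal the responses at a small random set of vertices. When the degrees are large, the revealed responses determine most neighborhood averages accurately. Because KMAc is large, these averages in turn predict the hidden features. The revealed data thus explain about a fraction $t$ of the variance of a hidden feature, which costs at least $\widehat R(t)$ of entropy per vertex.
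\end{remark}

\section{The exact slope under fixed alternatives}\label{sec:fixed}

From now on the graph is a function of $X_1,\dots,X_n$. We use the following assumptions.
\begin{enumerate}
\item[(G1)] $n^{-1}\sum_{i,j}W_{ij}\min\{\rho(X_i,X_j),1\}\pto0$.
\item[(G2)] $\max_jc_j\le C_0$ almost surely, for a constant $C_0$.
\end{enumerate}
These follow from (A1) and (A3) of \cite{DGS}; their (A2) is not needed. For converse statements we also use a nondegeneracy condition.
\begin{enumerate}
\item[(G3)] Either $y\mapsto\E K(y,Y)$ is not $\mu_Y$-a.s.\ constant, or $c_j=1$ for all $j$.
\end{enumerate}
The following theorem and its corollary are proved in Appendix~\ref{pf:fixed}.

\begin{theorem}\label{thm:fixed}
Assume (G1) and (G2).
\begin{enumerate}
\item[(a)] $L_n(t)/n\le R(t)+\op(1)$ for every $t\in(0,1)$.
\item[(b)] If $v_n\pto0$, then $L_n(t)/n\pto R(t)$ for every $t\in(0,1)$, and
\[
L_n/n\pto R(\eta_K(\mu))\qquad\text{whenever }\eta_K(\mu)<1 .
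\]
\item[(c)] Suppose $K$ is bounded and (G3) holds. If $L_n(t)/n\pto R(t)$ for every $t\in(0,1)$, then $v_n\pto0$.
\end{enumerate}
\end{theorem}

Part (a) says that no graph satisfying (G1) and (G2) does better than $R$. In the worst case, no other test does either.

\begin{corollary}\label{cor:maximin}
Let $t\in(0,1)$ and $\eps>0$. There is a law $\nu$ with marginals $\mu_X,\mu_Y$ and $\eta_K(\nu)=t$ with the following property. Every sequence of $p$-values $\tilde p_n$ that is valid under $\mu_X\otimes\mu_Y$ satisfies
\[
-n^{-1}\log\tilde p_n\le R(t)+\eps+\op(1)\qquad\text{under }\nu .
\]
Hence, under (G1), (G2) and $v_n\pto0$, KMAc maximizes the smallest slope over the laws with these marginals and $\eta_K=t$, simultaneously for all $t$.
\end{corollary}

\begin{remark}[Equitability]
Equitability is discussed informally in \cite[Section 7.2]{DGS}. Theorem~\ref{thm:fixed}(b) gives it an exact form. Two relationships with the same $\mu_Y$ and the same $\eta_K$ yield the same evidence per observation, however irregular they are and whatever spaces their covariates live in.
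\end{remark}

\subsection{Examples of graph functionals with $v_n\to0$}

For even $k<n$, the \emph{minimal $k$-regular graph} minimizes the sum of $\min\{\rho(X_i,X_j),1\}$ over the edges, among all $k$-regular graphs on the sample. Ties are broken by a fixed rule. This is a $b$-matching and can be computed in polynomial time; see \cite{Jebara}. The next result is proved in Appendix~\ref{pf:graphs}.

\begin{prop}\label{prop:graphs}
Let $k\to\infty$ and $k=o(n)$. Then (G1), (G2) and $v_n\pto0$ hold for

\emph{(i)} the directed and the undirected Euclidean $k$-NNG, if $\mu_X$ has a density on $\R^d$;

\emph{(ii)} the minimal $k$-regular graph, on every separable metric space.
\end{prop}

For binary $Y$ and the directed $k$-NNG, the KMAc test is the test of Schilling \cite{Schilling} and Henze \cite{Henze}. Remark~\ref{rem:two} therefore gives its exact slope in every dimension, for equally likely labels and $k\to\infty$.

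For a Gaussian copula with correlation $r\to0$ and the kernel of Remark~\ref{rem:cha}, we have $\eta_K\sim\sqrt3r^2/\pi$ (see \cite[Section 3.3]{CGZ}) and $I\sim r^2/2$. The local Bahadur efficiency is thus $\pi/(2\sqrt3)\approx0.907$, however slowly $k$ grows.

\section{Weak association}\label{sec:weak}

In this section $K$ is bounded. The law of the data may depend on $n$, but its marginals $\mu_X,\mu_Y$ stay fixed.

\subsection{The threshold $t\asymp v_n$}

The following theorem (see Appendix~\ref{pf:weak} for a proof) describes the tail on both sides of the threshold.

\begin{theorem}\label{thm:weak}
Assume (G1) and (G2). Let $t_n\to0$ and $nt_n\to\infty$.
\begin{enumerate}
\item[(a)] If $v_n/t_n\pto0$, then
\[
\frac{\sigma^2}{2\lambda_*}-\op(1)\ \le\ \frac{L_n(t_n)}{nt_n}\ \le\ \frac{\sigma^2}{2\lambda_1}+\op(1).
\]
\item[(b)] If the graph is $k$-regular with $kt_n\to\infty$ and $nt_n=o(k)$, then $L_n(t_n)/(nt_n)\pto\sigma^2/(2\lambda_1)$.
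\item[(c)] Under (G3) there is a constant $C$ such that, with probability tending to one,
\[
L_n(t)\le C\big(1+nt^2/v_n\big)\quad\text{for all }0\le t\le v_n/C,\quad\text{provided }nv_n\ge C .
\]
In particular, if $t_n/v_n\pto0$, then $L_n(t_n)/(nt_n)\pto0$.
\end{enumerate}
\end{theorem}

Neither constant in (a) can be improved. The upper one is attained in (b). The lower one is attained when $t_n\to0$ slowly enough, by Theorem~\ref{thm:fixed}(b), Proposition~\ref{prop:R}(iii) and a diagonal argument. If $\lambda_*=\lambda_1$, as in Remarks~\ref{rem:two} and~\ref{rem:cha}, then the single formula $L_n(t)\sim nR(t)$ holds throughout $v_n\ll t\le1-\eps$.

\subsection{Efficiency and comparison with HSIC}

Let $\mu_n$ have density $1+\theta_nh(x,y)$ with respect to $\mu_X\otimes\mu_Y$. Here $h$ is bounded and integrates to zero in each variable, $0<\theta_n\to0$, and $n\theta_n^2\to\infty$. Then $I(\mu_n)\sim\theta_n^2\|h\|^2/2$, where $\|h\|$ is the norm in $L^2(\mu_X\otimes\mu_Y)$.

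The \emph{efficiency} of a test is its evidence divided by $nI(\mu_n)$. By \eqref{eq:NP} below, it is at most $1+\op(1)$ for every test. A test with limiting efficiency $e>0$ has power tending to one at levels $\exp\{-(e-\eps)nI(\mu_n)\}$, and power tending to zero at levels $\exp\{-(e+\eps)nI(\mu_n)\}$. Put
\[
g(x)=\int h(x,y)\phi(y)\,\mu_Y(dy),\qquad e(h)=\frac{\E\|g(X)\|^2}{\lambda_1\|h\|^2}\le1 .
\]
We assume $e(h)>0$, which holds for every $h\ne0$ if $K$ is characteristic.

For the comparison, take any bounded kernel on $\X$ with a measurable feature map $\chi$ into a separable Hilbert space. Let $\alpha_1>0$ be the largest eigenvalue of the covariance operator of $\chi(X)$. The HSIC statistic is the squared norm of $n^{-1}\sum_i\{\chi(X_i)-\bar\chi\}\otimes\{\phi(Y_i)-\bar\phi\}$, where bars denote sample means. Let $L_n^{\rm HSIC}$ be its permutation evidence. Distance covariance for bounded variables is a special case. The next theorem is proved in Appendix~\ref{pf:eff}.

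\begin{theorem}\label{thm:eff}
Assume (G1) and (G2), and let the data come from $\mu_n$.
\begin{enumerate}
\item[(a)] If $v_n/\theta_n^2\pto0$, then $\frac{\lambda_1}{\lambda_*}e(h)-\op(1)\le L_n/\{nI(\mu_n)\}\le e(h)+\op(1)$.
\item[(b)] If the graph is $k$-regular, then
\[
\frac{L_n}{nI(\mu_n)}\pto
\begin{cases}
0&\text{if }k\ll\theta_n^{-2},\\
e(h)&\text{if }k\gg\max\{\theta_n^{-2},\,n\theta_n^2\}.
\end{cases}
\]
\item[(c)] For every choice of $\chi$,
\[
\frac{L_n^{\rm HSIC}}{nI(\mu_n)}\le\varrho\,e(h)+\op(1),\qquad\text{where}\quad \varrho=\frac{\|\E[\chi(X)\otimes g(X)]\|^2}{\alpha_1\E\|g(X)\|^2}\le1 .
\]
\end{enumerate}
\end{theorem}

The second case of (b) is always available: some $k=o(n)$ satisfies its condition, and Proposition~\ref{prop:graphs}(ii) supplies the graph. We have $\varrho<1$ unless every coordinate of $g$ lies in the top eigenspace of the centered covariate kernel. Moreover, $\varrho\to0$ for $h(x,y)=a(x)f(y)$ as $a$ runs through an orthonormal sequence. In contrast, $e(h)=1$ whenever $h(x,\cdot)$ lies in the top eigenspace of the centered response kernel, regardless of how it depends on $x$. For binary $Y$ this is every $h$.

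\subsection{On the choice of $k$}

The choice of $k$, discussed in \cite[Remark 5.1]{DGS}, can be avoided at no cost in the exponent. For $1\le j\le\log_2n-1$, let $p_n^{(j)}$ be the permutation $p$-value of KMAc on the minimal regular graph of degree $2\lfloor n/2^{j+1}\rfloor$. Put $p_n^*=\min_jj(j+1)p_n^{(j)}$.

\begin{corollary}\label{cor:adapt}
Under independence, $\P(p_n^*\le\alpha)\le\alpha$ for all $\alpha$. Under a fixed $\mu$ with $\eta_K(\mu)<1$, we have $-\log p_n^*\ge nR(\eta_K(\mu))-\op(n)$. Under every sequence $\mu_n$ as above, $-\log p_n^*\ge\{e(h)-\op(1)\}\,nI(\mu_n)$.
\end{corollary}

\begin{remark}[What is not covered]
Remark 4.3 of \cite{DGS} is phrased in terms of Pitman efficiency. We make no claim about exactly contiguous alternatives at a fixed level, where HSIC can be the more powerful test. We also do not determine the constant in the critical window $t\asymp v_n$. When $\lambda_*>\lambda_1$, we do not describe the passage between the two constants of Theorem~\ref{thm:weak}(a).
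\end{remark}

\appendix

\section{Proofs of main results}\label{app:main}

We write $v,v_1,v_2$ for the quantities in \eqref{eq:v}. Positive constants $c,C$ may change from line to line. Matrices act on $\hk^n$ in the natural way, $\|\cdot\|_F$ is the Frobenius norm, and $\tW=W+W^\top$. Note that $\|W\|_F^2=nv_1\ge1$ and $\sum_j(c_j-1)=0$. Under (G2), Schur's test gives $\|W\|_{\rm op}\le\sqrt{C_0}$. For bounded $K$ we take $M=2\sup_y\sqrt{K(y,y)}$.

\emph{The quadratic form.} Put $z_i=\phi(Y_i)-\bar\phi$ and $\xi_i=z_{\pi(i)}$, so that $\|z_i\|\le M$ and $\|\bar\phi\|\le M$. For $x\in\hk^n$ define
\begin{equation}\label{eq:Gamma}
\Gamma(x)=\sum_{i,j}W_{ij}\ip{x_i}{x_j}+\sum_j\ip{l_j}{x_j},\qquad F(x)=l+\tW x ,
\end{equation}
where $l_j=(c_j-1)\bar\phi$ unless stated otherwise. Thus $F$ is the gradient of $\Gamma$, and $\Gamma$ is affine in each $x_i$. After permuting, the graph average, the off-diagonal average and the diagonal average in \eqref{eq:kmac} equal $\|\bar\phi\|^2+\Gamma(\xi)/n$, $\|\bar\phi\|^2-\hs^2/(n-1)$ and $\|\bar\phi\|^2+\hs^2$. Hence
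\begin{equation}\label{eq:id}
\kmac^\pi=\frac1n+\frac{n-1}{n^2\hs^2}\,\Gamma(\xi).
\end{equation}

\emph{Mixing.} Let $\nu=(1-\delta)\nu'+\delta\nu''$. For a probability measure $q'$, put $q=(1-\delta)q'+\delta\nu''$. By joint convexity of relative entropy,
\begin{equation}\label{eq:mix}
\KL(q\|\nu)\le(1-\delta)\KL(q'\|\nu'),\qquad q-\nu=(1-\delta)(q'-\nu').
\end{equation}
In particular, if $q'$ is a splitting of $\nu'$, then $q$ is a splitting of $\nu$.

\emph{Cells.} We often partition $\Y$ into finitely many cells $a$ with probabilities $p(a)>0$. Then $\hp(a)$ is the empirical frequency of $a$, and $\psi(a)$ is the mean of the $z_i$ with $Y_i\in a$. Its limit is $\psi_0(a)=\E[\phi(Y)-m\mid Y\in a]$. Let $\phi'=m+\psi_0(a)$ on the cell $a$. Since $\hk$ is separable, the partition can be chosen to make $\E\|\phi(Y)-\phi'(Y)\|^2$ arbitrarily small.

\subsection{Proof of Proposition~\ref{prop:R}}\label{pf:R}

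(i) Choosing between two splittings by a coin toss shows that $R$ is convex. Conditioning on the cells of a fine partition shows that it is finite on $[0,1)$. Since $R\ge0$ and $R(0)=0$, continuity follows. For positivity, take $\phi'$ within $L^2$ distance $\sigma\sqrt t/2$ of $\phi$. By the inequalities of Jensen and Pinsker, every splitting admissible for $R(t)$ satisfies
\[
\sigma\sqrt t\le\sigma\sqrt t/2+\sup\|\phi'\|\,\{2\,\E\,\KL(q\|\mu_Y)\}^{1/2}.
\]

(ii) Given an admissible splitting, replace it by $\mu_Y+\theta(q-\mu_Y)$, with $\theta\in[0,1]$ chosen so that the constraint holds with equality. This does not increase the information. As $\mu_X$ is nonatomic, the result can be realized as the conditional law of $Y$ given $X$. So the infimum in (ii) is at most $R(t)$. Conversely, let $\eta_K(\nu)=t$. Conditioning on a sufficiently fine finite-valued function of $X$ gives $R(t')\le I(\nu)$ for every $t'<t$. Let $t'\uparrow t$.

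(iii) Pinsker's inequality gives $\lambda_*\le\sup_yK(y,y)$. The densities $1+\theta\ip e{\phi-m}$, with $e$ a top eigenvector and $\theta\to0$, give $\lambda_1\le\lambda_*$. The values of a splitting have bounded densities, so $R(t)\ge\sigma^2t/(2\lambda_*)$.

Now let $q_0$ have bounded density. Consider the splitting equal to $q_0$ with probability $\delta$ and to $(\mu_Y-\delta q_0)/(1-\delta)$ otherwise. It shows that
\[
R\big(\delta\|q_0(\phi)-m\|^2/\sigma^2\big)\le\delta\,\KL(q_0\|\mu_Y)+O(\delta^2).
\]
Let $\delta\to0$ and optimize over $q_0$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}\label{pf:finite}

Steps 1--3 hold for $n\ge6$, any nonempty set $\mathcal E$ of permutations and any integer $1\le s\le n/2$. They will be used again later. Put
\[
\ell=\log\frac{n!}{|\mathcal E|},\qquad\delta=\frac sn,\qquad\kappa=\Big(1-\frac1{\log(n/2)}\Big)^{-1}.
\]
Let $\pi$ be uniform on $\mathcal E$. Independently of $\pi$, let $S$ be a uniform $s$-subset of $[n]$, and let $J$ be uniform on $S^c$. Then $J$ is uniform on $[n]$ and independent of $\pi$. Define
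\[
V=(S,\pi|_S),\qquad U=(V,J),\qquad b=\E[\xi_J\mid U],\qquad\beta=\|b\|_2 ,
\]
where $\|\cdot\|_2=(\E\|\cdot\|^2)^{1/2}$ and all expectations refer to $(\pi,S,J)$.

\medskip\noindent\emph{Step 1: the entropy cost of prediction.} We claim that there is a splitting $q$ of $\widehat\mu_Y$, which is a function of $U$, such that
\begin{equation}\label{eq:step1}
\E\,\KL(q\|\widehat\mu_Y)\le\frac{\kappa\ell}n,\qquad\big\|q(\phi)-\bar\phi-(1-\delta)b\big\|_2\le\frac{\hs}{\sqrt n}.
\end{equation}
Let $q_U$ be the conditional law of $\pi(J)$ given $U$, and let $\nu_V$ be uniform on $[n]\setminus\pi(S)$. The law of $\pi$ has relative entropy $\ell$ with respect to the uniform law on all permutations. By the chain rule, the conditional law of $\pi|_{S^c}$ given $V$ has expected relative entropy at most $\ell$ with respect to the uniform law on bijections $S^c\to[n]\setminus\pi(S)$. Proposition~\ref{aux:BC}, with $N=n-s\ge n/2$, gives
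\[
(n-s)\,\E\,\KL(q_U\|\nu_V)\le\kappa\ell .
\]
Since $\pi$ is a bijection, $\E[q_U\mid V]=\nu_V$. The uniform law on $[n]$ equals $(1-\delta)\nu_V+\delta\nu_V''$, with $\nu_V''$ uniform on $\pi(S)$. Let $q$ be the image of $(1-\delta)q_U+\delta\nu_V''$ under $i\mapsto Y_i$. By \eqref{eq:mix} and data processing, $q$ is a splitting of $\widehat\mu_Y$ and satisfies the first bound in \eqref{eq:step1}. Also
\[
q(\phi)-\bar\phi=(1-\delta)b+\frac1n\sum_{i\in S}\xi_i .
\]
The last sum consists of $s$ draws without replacement from a centered population, so its second moment is at most $s\hs^2$. This proves \eqref{eq:step1}.

\medskip\noindent\emph{Step 2: local averages are nearly functions of $U$.} For an $n\times n$ matrix $B$, put
\[
a_B=\frac{n-1}s\sum_{i\in S}B_{Ji}\xi_i ,
\]
which is a function of $U$. Given $(\pi,J)$, the set $S$ is a uniform $s$-subset of $[n]\setminus\{J\}$. So $a_B$ has conditional mean $(B\xi)_J-B_{JJ}\xi_J$ and conditional variance at most $\frac{n-1}sM^2\sum_{i\ne J}B_{Ji}^2$. Consequently
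\begin{equation}\label{eq:step2}
\|a_B-(B\xi)_J\|_2\le\frac{M\|B\|_F}{\sqrt s},\qquad
\E\ip{\xi_J}{(B\xi)_J}=\E\ip b{a_B}+\E\big[B_{JJ}\|\xi_J\|^2\big].
\end{equation}

\medskip\noindent\emph{Step 3: a large quadratic form forces predictability.} Define $A_{ji}=W_{ij}/\max(c_j,1)$. This matrix is nonnegative and has zero diagonal. Its row and column sums are at most one, so $\|A\|_{\rm op}\le1$. Also $\|A\|_F^2\le nv_1$. Put
\[
r=M\sqrt{v_1/\delta},\qquad u=\|(A\xi)_J\|_2 .
\]
First take $B=A^\top A$. Then $\|B\|_F\le\|A\|_F$, $\operatorname{tr}B\le nv_1$, $\|(B\xi)_J\|_2\le u$ and $\E\ip{\xi_J}{(B\xi)_J}=u^2$. So \eqref{eq:step2} gives $u^2\le\beta(u+r)+r^2$. Dividing $u^2-r^2$ by $u+r$, we get
\begin{equation}\label{eq:u}
u\le\beta+r .
\end{equation}
Next take $B=A$. Then \eqref{eq:step2} and \eqref{eq:u} give $\E\ip{\xi_J}{(A\xi)_J}\le\beta(u+r)\le\beta^2+2\beta r$.

To return to $W$, note that $\sum_iW_{ij}\xi_i=\{1+(c_j-1)_+\}(A\xi)_j$. The linear part of $\Gamma(\xi)/n$ has mean $\E[(c_J-1)\ip{\bar\phi}b]$. By Cauchy--Schwarz,
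\begin{equation}\label{eq:step3}
\frac1n\E\,\Gamma(\xi)\le\beta^2+2\beta r+M\sqrt{v_2}\,(u+\beta)\le\big(\beta+r+M\sqrt{v_2}\big)^2-r^2 .
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.} Let $\mathcal E=\{\pi:\kmac^\pi\ge t\}$, which we may assume nonempty, so that $\ell=L_n(t)$. Since $M\ge\hs$ and $v\ge1/n$, we have $\eps^3\ge1/(nt)$. Hence $nt\ge64$ and $\eps n\ge1$. Take $s=\lceil\eps n\rceil$, so that $\eps\le\delta\le2\eps\le1/2$.

On $\mathcal E$, \eqref{eq:id} gives $\Gamma(\xi)/n\ge\hs^2(t-1/n)\ge\hs^2t-r^2$. With \eqref{eq:step3}, this yields $\beta\ge\hs\sqrt t-r-M\sqrt{v_2}$. By the definition of $\eps$,
\[
r\le\eps\hs\sqrt t,\qquad M\sqrt{v_2}+\hs/\sqrt n\le2M\sqrt v=2\eps^{3/2}\hs\sqrt t\le\eps\hs\sqrt t .
\]
So the splitting in \eqref{eq:step1} satisfies $\|q(\phi)-\bar\phi\|_2\ge(1-4\eps)\hs\sqrt t$. Therefore $\widehat R((1-4\eps)^2t)\le\kappa\ell/n$, which is \eqref{eq:finite}. \qed

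\subsection{Proofs of Theorem~\ref{thm:fixed} and Corollary~\ref{cor:maximin}}\label{pf:fixed}

For (a) and (b) we first reduce to finite $\Y$. Choose cells with $\E\|\phi(Y)-\phi'(Y)\|^2<\eps^2$, where $\eps$ is small. Use primes for quantities built from $\phi'$. Each average in \eqref{eq:kmac} has the form $n^{-1}\ip x{Bx}$, where $x$ is the vector of features and $\|B\|_{\rm op}\le\sqrt{C_0}$. So, with probability tending to one,
\[
\max_\pi|\kmac^\pi-(\kmac')^\pi|\le C\eps ,
\]
with $C$ independent of $\eps$. By Jensen's inequality, the fraction of variance explained by any conditioning changes by at most $C\eps$ when $\phi$ is replaced by $\phi'$. Hence $|\eta_K-\eta_K'|\le C\eps$ and $R(t-C\eps)\le R'(t)\le R(t+C\eps)$.

The function $R'$ is unchanged if $Y$ is replaced by its cell. Indeed, splittings project to the cells without increasing the information, and they lift from the cells with the same information. As $R$ is continuous, we may assume that $\Y$ is finite and that its points are the cells.

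(a) Apply Lemma~\ref{lem:plant} with $\theta=1$ to a nearly optimal splitting for $R(t')$, where $t'>t$. Then let $t'\downarrow t$.

(b) For any $\delta>0$ we have $p\ge(1-\delta)\hp$ with probability tending to one. On this event \eqref{eq:mix} gives $\widehat R(t')\ge R((1-\delta)^2t'\hs^2/\sigma^2)$. In Theorem~\ref{thm:finite} we have $\eps\pto0$, so $L_n(t)/n\ge R(t)-\op(1)$. Together with (a), this proves the first claim. By \eqref{eq:num} with $\theta=1$, we have $\kmac\pto\eta_K(\mu)$. The second claim follows because $L_n(\cdot)$ is nonnegative and nondecreasing and $R$ is continuous.

(c) Suppose $\P(v_n\ge\eps)$ does not tend to zero. On the event $\{v_n\ge\eps\}$, Theorem~\ref{thm:weak}(c), proved independently below, gives $L_n(t)/n\le Ct^2/\eps+\op(1)$ for $t\le\eps/C$. For small $t$ we have $Ct^2/\eps<\sigma^2t/(2\lambda_*)\le R(t)$, a contradiction.

For the corollary, choose $\nu$ by Proposition~\ref{prop:R}(ii) with $I(\nu)\le R(t)+\eps$. Let $\Lambda_n$ be the log-likelihood ratio of the sample under $\nu$ against $\mu_X\otimes\mu_Y$. For all $x,y$, a change of measure gives the classical bound
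\begin{equation}\label{eq:NP}
\P_\nu(-\log\tilde p_n\ge x+y)\le\P_\nu(\Lambda_n>x)+e^{-y}.
\end{equation}
Since $\Lambda_n/n\to I(\nu)$, the claim follows. The same bound applies to the laws $\mu_n$ of Section~\ref{sec:weak}, for which $\Lambda_n/\{nI(\mu_n)\}\pto1$ by Chebyshev's inequality. \qed

\subsection{Proof of Proposition~\ref{prop:graphs}}\label{pf:graphs}

(i) All degrees are at least $k$, so $v_1\le1/k$. The distance to the $k$th nearest neighbor tends to zero in probability, which gives (G1). By Stone's cone lemma \cite{Stone}, a point is among the $k$ nearest neighbors of at most $C(d)k$ others, which gives (G2).

It remains to bound $v_2$. Condition on $X_1=x$, a Lebesgue point of the density $f$ with $f(x)>0$. Define $r$ by $nf(x)\,\mathrm{vol}\,B(0,r)=k$. For fixed $z\in\R^d$ and $a>0$, the ball $B(x+rz,ar)$ contains $(a^d+\op(1))k$ sample points. Apply this with $a=1-\eps$ to a finite $\eps$-net of the unit ball. With probability tending to one, every ball of radius $(1-2\eps)r$ centered in $B(x,r)$ then contains fewer than $k$ sample points. On this event, $X_1$ and any sample point in $B(x,(1-2\eps)r)$ are among each other's $k$ nearest neighbors. There are $\{(1-2\eps)^d+\op(1)\}k$ such points.

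Since $\eps$ is arbitrary, only $\op(nk)$ directed edges are not reciprocated. In both versions of the graph, $k(c_j-1)$ is at most the number of such edges ending at $j$. Hence $\sum_j|c_j-1|=2\sum_j(c_j-1)_+=\op(n)$, and (G2) gives $v_2\pto0$.

(ii) Here $c_j=1$ and $v=1/k$, so only (G1) needs proof. Choose $N$ disjoint Borel sets of diameter at most $\eps$ with total mass at least $1-\eps$. Arrange the sample around a cycle, set by set, with the remaining points last. Join each point to its $k/2$ predecessors and its $k/2$ successors. This $k$-regular graph has average edge cost at most $2\eps+(N+1)k/n+\op(1)$, and the minimal graph does no worse. \qed

\subsection{Proof of Theorem~\ref{thm:weak}}\label{pf:weak}

Write $t=t_n$ in parts (a) and (b).

\medskip\noindent\emph{Part (a).} Let $\widehat\lambda_*$ be $\lambda_*$ computed from $\widehat\mu_Y$. Then $\widehat R(t')\ge\hs^2t'/(2\widehat\lambda_*)$ for all $t'$. The lower bound follows from Theorem~\ref{thm:finite} and Lemma~\ref{lem:proxy}.

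For the upper bound, choose cells such that the covariance operator of $\psi_0$ under $p$ has top eigenvalue $\lambda'>\lambda_1-\eps$, with unit eigenvector $e$. Let $f$ be a positive multiple of $\ip e{\psi_0}$ with $|f|\le1$. Let $q=(1\pm f)p$ with a fair random sign. In Lemma~\ref{lem:plant} we then have
\[
\sigma^2\eta_0=\lambda'p(f^2),\qquad I_\theta\sim\theta^2p(f^2)/2\quad(\theta\to0).
\]
Choosing $\theta$ with $(1-\eps)\theta^2\eta_0=t$ gives $L_n(t)\le(1+\op(1))\,n\sigma^2t/\{2(1-\eps)\lambda'\}$. Let $\eps\to0$.

\medskip\noindent\emph{Part (b).} By (a), only the lower bound is needed. Let $\widehat\lambda_1$ be the empirical version of $\lambda_1$. Arguing along subsequences, we may treat the data as deterministic, with $\hs\to\sigma$ and $\widehat\lambda_1\to\lambda_1$. Fix $\delta_0\in(0,1/2)$ and $\bar\lambda>\lambda_1$. Then fix $\eps>0$ with $\lambda_1\exp(M\eps/\lambda_1)<\bar\lambda$. Let
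\[
\mathcal E=\big\{\pi:\ \kmac^\pi\ge t,\ \max_i\|(W\xi)_i\|\le\eps\big\}.
\]

Under a uniform permutation, $(W\xi)_i$ is the mean of $k$ draws without replacement, so its expected norm is at most $M/\sqrt k$. Revealing one more draw changes the conditional expectation of the norm by at most $2M/k$. By Azuma's inequality, the second condition in $\mathcal E$ fails with probability at most $n\exp(-ck)$. We have $k\gg nt$, and also $k\gg\sqrt n$ because $kt\to\infty$. So this probability is $o(\exp(-Cnt))$ for every $C$. It therefore suffices to bound $\ell=\log(n!/|\mathcal E|)$ from below, and we may assume $\ell=O(nt)$.

Apply Steps 1--3 of Appendix~\ref{pf:finite} to $\mathcal E$ with $s=\lceil\delta_0n\rceil$. Now $A=W=W^\top$, $l=0$ and $r=O(k^{-1/2})=o(\sqrt t)$. By \eqref{eq:step1} and Pinsker's inequality, $\beta=O(\sqrt t)$. By \eqref{eq:u}, $u=O(\sqrt t)$.

Let $B\in\{W,W^2\}$, so that $\|(B\xi)_J\|\le\eps$ and $\|(B\xi)_J\|_2\le u$. Let $\tilde a$ be the projection of $a_B$ onto the closed ball of radius $\eps$ about the origin. It is a function of $U$. Projection is a contraction, so $\|\tilde a-(B\xi)_J\|_2\le r$. Hence $\|\tilde a\|_2\le u+r$ and $\|\tilde a-a_B\|_2\le2r$. By \eqref{eq:step2}, \eqref{eq:step1} and $nt\to\infty$,
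\[
\E\ip{\xi_J}{(B\xi)_J}=\frac{\E\ip{q(\phi)-\bar\phi}{\tilde a}}{1-\delta}+o(t).
\]
Put $\omega=(1-\delta)/\bar\lambda$. For $\|a\|\le\eps$ and large $n$, the inequality $e^x\le1+x+x^2e^{|x|}/2$ gives
\[
\log\frac1n\sum_i\exp(\omega\ip{z_i}a)\le\frac{\omega^2\bar\lambda\|a\|^2}2 .
\]
By \eqref{eq:DV}, $\ip{q(\phi)-\bar\phi}{\tilde a}\le\KL(q\|\widehat\mu_Y)/\omega+\omega\bar\lambda\|\tilde a\|^2/2$. Taking expectations,
\[
\E\ip{\xi_J}{(B\xi)_J}\le H+\frac{u^2}2+o(t),\qquad\text{where}\quad H=\frac{\bar\lambda\kappa\ell}{(1-\delta)^2n}.
\]
For $B=W^2$ the left side is $u^2$, so $u^2\le2H+o(t)$. For $B=W$ it is at least $\hs^2(t-1/n)$, so $\sigma^2t\le2H+o(t)$. Thus $\liminf\ell/(nt)\ge(1-\delta_0)^2\sigma^2/(2\bar\lambda)$. Let $\delta_0\to0$ and $\bar\lambda\downarrow\lambda_1$.

\medskip\noindent\emph{Part (c).} Let $e=m$ if $\ip m{\phi(y)}=\E K(y,Y)$ is not a.s.\ constant. Otherwise let $e$ be any vector for which $\ip e\phi$ is not a.s.\ constant. Use two cells, $D=\{y:\ip e{\phi(y)-m}>0\}$ and its complement. Put $f=\mathbf 1_D-\hp(D)$ and $\gamma=\hp(f\psi)$. Then $\gamma\pto\E[\mathbf 1_D(Y)(\phi(Y)-m)]$, and this limit has positive inner product with $e$. By (G3), with probability tending to one,
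\[
\min_a\hp(a)\ge c,\qquad\|\gamma\|\ge c,\qquad v_2\ip{\bar\phi}\gamma\ge cv_2 .
\]
Fix such data. We construct a law $Q$ on cell labels $\zeta_1,\dots,\zeta_n$ to which Lemma~\ref{lem:transfer} applies.

Averaging over all subsets shows that some $S\subset[n]$ satisfies
\[
\sum_{i\in S,\,j\notin S}\tW_{ij}^2\ge\tfrac14\|\tW\|_F^2\ge\tfrac12nv_1 .
\]
First draw the labels in $S$ independently, with $\zeta_i\sim\{1+\delta(c_i-1)f\}\hp$. Given these, draw the other labels independently, with
\[
\zeta_j\sim\{1+\delta(c_j-1+a_j)f\}\hp,\qquad a_j=\sum_{i\in S}\tW_{ij}\{f(\zeta_i)-\E f(\zeta_i)\}.
\]
By (G2), these are probability laws for $0<\delta\le\delta_0$, where $\delta_0$ is a small constant. Bounding relative entropy by chi-square divergence gives $\KL(Q\|\hp^{\otimes n})\le C\delta^2nv$.

\emph{The mean.} Put $x_i=\psi(\zeta_i)$, so that $\E x_i=\delta(c_i-1)\gamma$ for all $i$. For $i\ne j$, the covariance $\E\ip{x_i-\E x_i}{x_j-\E x_j}$ equals
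\[
\begin{cases}
0&\text{if }i,j\in S,\\
\delta^2\|\gamma\|^2\,\E a_ia_j\ge0&\text{if }i,j\notin S,\\
\delta\tW_{ij}\{\|\gamma\|^2+O(\delta)\}&\text{if }i\in S,\ j\notin S.
\end{cases}
\]
After decreasing $\delta_0$ if necessary, we obtain
\[
\E\,\Gamma(x)\ge\delta nv_2\ip{\bar\phi}\gamma-C\delta^2nv_2+\tfrac12\delta(\|\gamma\|^2-C\delta)nv_1\ge c\delta nv .
\]

\emph{The fluctuations.} Let $\bar x=\E[x\mid\zeta_S]$. Given $\zeta_S$, the conditional means of $\Gamma(x)$ and $F(x)$ are $\Gamma(\bar x)$ and $F(\bar x)$. Resampling one label $\zeta_i$, $i\in S$, turns $\bar x$ into a vector $\bar x'$ with the same law, and
\[
\|\bar x'_j-\bar x_j\|\le C\,(\mathrm{Id}+\tW)_{ij}\qquad\text{for all }j .
\]
By the Efron--Stein inequality, $\E\|F(\bar x)-\E F(x)\|^2\le C\|(\mathrm{Id}+\tW)\tW\|_F^2\le Cnv$. Also $\|\E F(x)\|^2\le Cnv_2$ and $\E\|F(x)-F(\bar x)\|^2\le M^2\|\tW\|_F^2$. Hence $\E\|F(\bar x)\|^2\le\E\|F(x)\|^2\le Cnv$.

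Since $\Gamma(\bar x')-\Gamma(\bar x)=\frac12\ip{F(\bar x)+F(\bar x')}{\bar x'-\bar x}$, this difference has second moment at most $C\sum_j(\mathrm{Id}+\tW)_{ij}\E\|F_j(\bar x)\|^2$. Summing over $i$, Efron--Stein gives $\Var\,\Gamma(\bar x)\le Cnv$. Applied conditionally on $\zeta_S$, it gives $\E\,\Var(\Gamma(x)\mid\zeta_S)\le2M^2\E\|F(x)\|^2$. So $\Var\,\Gamma(x)\le Cnv$.

The vector of label counts has mean $n\hp$. Its variance is $O(n)$, because resampling one label in $S$ changes its conditional mean by $O(1)$.

\emph{Conclusion.} Lemma~\ref{lem:transfer}, with $\eps=1/2$ and $\tau^2=Cnv$, now shows that for a uniform permutation
\[
-\log\P\big\{\Gamma(\xi)\ge c\delta nv-C\sqrt{nv}\big\}\le C\delta^2nv+3 .
\]
By \eqref{eq:id}, $\Gamma(\xi)\ge2nM^2t$ implies $\kmac^\pi\ge t$. Take $\delta=C'\{t/v+(nv)^{-1/2}\}$ with $C'$ large. Then $\delta\le\delta_0$ whenever $t/v$ and $1/(nv)$ are small enough, and the stated bound follows. \qed

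\subsection{Proofs of Theorem~\ref{thm:eff} and Corollary~\ref{cor:adapt}}\label{pf:eff}

Write $\theta=\theta_n$. Under $\mu_n$ we have $\E[\phi(Y)\mid X]=m+\theta g(X)$, so $\eta_K(\mu_n)=\theta^2\E\|g(X)\|^2/\sigma^2$.

If $v=\op(\theta^2)$, then \eqref{eq:num} gives $\kmac/\eta_K(\mu_n)\pto1$. Apply Theorem~\ref{thm:weak}(a) and (b) at $t_n=(1\pm\eps)\eta_K(\mu_n)$ and use the monotonicity of $L_n(\cdot)$. This proves (a) and the second case of (b).

In the first case of (b) we have $v_2=0$, $v=1/k$ and $n/k\to\infty$. So \eqref{eq:num} gives $\kmac=\Op(\theta^2+(nk)^{-1/2})=\op(v)$. By Theorem~\ref{thm:weak}(c), $L_n\le L_n(|\kmac|)=\Op(1+nk\theta^4)=\op(n\theta^2)$.

For (c), put $\Delta=\|\E[\chi(X)\otimes g(X)]\|$. The square root of the observed HSIC is $\theta\Delta+\Op(n^{-1/2})$. With probability tending to one it is below $y=\theta(\Delta+\eps)$.

Take the cells, $\lambda'$ and $e$ from the proof of Theorem~\ref{thm:weak}(a). Let $e'$ be a unit top eigenvector of the covariance operator of $\chi(X)$, and put $a_i=\ip{\chi(X_i)-\bar\chi}{e'}$. Then $\sum_ia_i=0$ and $n^{-1}\sum_ia_i^2\pto\alpha_1$. The square root of the permuted HSIC is at least $\Gamma(\xi)/n$, where $\Gamma$ is now \eqref{eq:Gamma} with $W=0$ and $l_i=a_ie$.

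Draw independent labels $\zeta_i\sim(1+\omega a_i\ip e\psi)\hp$, where $\omega=(1+\eps)y/(\alpha_1\lambda')$. The expected label counts are $n\hp$. The mean of $\Gamma$ is $(1+\eps+\op(1))ny$, and the relative entropy is $(1+\op(1))n\omega^2\alpha_1\lambda'/2$. Lemma~\ref{lem:transfer} applies with $\tau^2=Cn$, and $\tau=o(ny)$. Hence
\[
L_n^{\rm HSIC}\le(1+\op(1))\frac{(1+\eps)^2\,n\theta^2(\Delta+\eps)^2}{2(1-\eps)\alpha_1\lambda'} .
\]
Letting $\eps\to0$ gives the bound in (c). Finally, $\E g(X)=0$, and $\|\E[\chi(X)f(X)]\|^2\le\alpha_1\E f(X)^2$ for every centered real function $f$. Summing over the coordinates $f$ of $g$ gives $\varrho\le1$.

For the corollary, validity follows from $\sum_j1/\{j(j+1)\}\le1$. Under a fixed $\mu$, take $j=j_n\to\infty$ slowly and apply Theorem~\ref{thm:fixed}(b) and Proposition~\ref{prop:graphs}(ii). Under $\mu_n$, take $j\to\infty$ with $2^j\ll\min(n\theta^2,\theta^{-2})$ and apply Theorem~\ref{thm:eff}(b). In both cases the penalty $\log\{j(j+1)\}$ is negligible. \qed

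\section{Some technical lemmas}\label{app:lem}

In this appendix $K$ is bounded.

\begin{lemma}\label{lem:indep}
Assume (G1) and (G2). Let $g:\X\to\hk$ be bounded and measurable, and let $\theta=\theta_n\in(0,1]$. In \eqref{eq:Gamma} take $l_j=(c_j-1)l_0$ with $\|l_0\|\le M$. Let $\E'$ and $\Var'$ be conditional on a $\sigma$-field that determines $l_0$ and $X_1,\dots,X_n$. Suppose that $x_1,\dots,x_n$ are conditionally independent, $\|x_i\|\le M$, and $\E'x_i=\theta\{g(X_i)+\op(1)\}$ uniformly in $i$. Then
\begin{gather*}
\E'\Gamma(x)=n\theta^2\{\E\|g(X)\|^2+\op(1)\}+n\theta r_n,\\
\Var'\Gamma(x)+\E'\|F(x)\|^2=\Op\big(n(\theta^2+v)\big),
\end{gather*}
where $r_n=\op(1)$ and also $r_n=\Op(\sqrt{v_2})$.
\end{lemma}

\begin{proof}
For bounded Lipschitz $g$, (G1) gives
\[
\frac1n\sum_{i,j}W_{ij}\|g(X_i)-g(X_j)\|^2\pto0 .
\]
Such functions are dense in $L^2(\mu_X;\hk)$, so by (G2) and the law of large numbers the same holds for our $g$. It follows that $n^{-1}\sum_{i,j}W_{ij}\ip{g(X_i)}{g(X_j)}\pto\E\|g(X)\|^2$, and that
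\[
\frac1n\sum_j(c_j-1)g(X_j)=\frac1n\sum_{i,j}W_{ij}\{g(X_j)-g(X_i)\}\pto0 .
\]
As $\E'\Gamma(x)=\Gamma(\E'x)$, this gives the mean, with $n\theta r_n=\sum_j\ip{l_j}{\E'x_j}$ and $r_n=\op(1)$. Cauchy--Schwarz gives the other bound on $r_n$. Finally,
\[
\E'\|F(x)\|^2\le\|l+\tW\E'x\|^2+M^2\|\tW\|_F^2=\Op\big(n(\theta^2+v)\big),
\]
and $\Var'\Gamma(x)\le2M^2\E'\|F(x)\|^2$ by Efron--Stein.
\end{proof}

Suppose the data satisfy $\E[\phi(Y)\mid X]=m+\theta g(X)$. Take $x_i=\phi(Y_i)-m$ and $l_0=m$. The numerator of \eqref{eq:kmac} is then $\Gamma(x)/n$ minus a degenerate $U$-statistic of order $\Op(1/n)$, and the denominator tends to $\sigma^2$. Hence
\begin{equation}\label{eq:num}
\{\sigma^2+\op(1)\}\,\kmac=\theta^2\{\E\|g(X)\|^2+\op(1)\}+\theta r_n+\Op\Big(\sqrt{(\theta^2+v)/n}\Big).
\end{equation}

The next lemma turns a law on cell labels into a lower bound for a permutation probability. It avoids the polynomial factor that the method of types would lose.

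\begin{lemma}\label{lem:transfer}
Fix the data and a partition with $\min_a\hp(a)\ge p_0$ and $np_0\ge6$. In \eqref{eq:Gamma}, let $l$ be arbitrary, and let $W$ be any nonnegative matrix with zero diagonal whose row and column sums are at most $C_0$. Let $Q$ be a law on label sequences $\zeta=(\zeta_1,\dots,\zeta_n)$. Write $x_i=\psi(\zeta_i)$, and let $N(\zeta)$ be the vector of label counts. Suppose that $\tau\ge\max(1,\|W\|_F)$ and
\[
\E_Q\|N(\zeta)-n\hp\|^2\le Tn,\qquad\E_Q\|F(x)\|^2\le\tau^2,\qquad\Var_Q\Gamma(x)\le\tau^2 .
\]
Then for $0<\eps\le1/2$ there is $C=C(\eps,T,p_0,C_0,M)$ such that, for a uniform permutation,
\[
-\log\P\big\{\Gamma(\xi)\ge\E_Q\Gamma(x)-C\tau\big\}\le\frac{\KL(Q\|\hp^{\otimes n})}{1-\eps}+3 .
\]
\end{lemma}

\begin{proof}
By Chebyshev's inequality there is a set $\mathcal A$ of label sequences, with $Q(\mathcal A)\ge1-\eps$, on which
\[
\|N(\zeta)-n\hp\|\le C\sqrt n,\qquad\|F(x)\|\le C\tau,\qquad\Gamma(x)\ge\E_Q\Gamma(x)-C\tau .
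\]
Data processing gives $-\log\hp^{\otimes n}(\mathcal A)\le\{\KL(Q\|\hp^{\otimes n})+\log2\}/(1-\eps)$.

We couple $\zeta\sim\hp^{\otimes n}$ with a uniform permutation. For each label that occurs too often, select the surplus positions uniformly at random. Give all selected positions the missing labels in random order. The resulting sequence $\zeta'$ is exchangeable and has counts $n\hp$. Now distribute the $z_i$ from each cell uniformly over the positions carrying that label. The resulting vector $\xi$ is a uniform permutation of $(z_i)$. By Markov's inequality, it suffices to show that
\begin{equation}\label{eq:couple}
\E\big[|\Gamma(\xi)-\Gamma(x)|\ \big|\ \zeta\big]\le C\tau\qquad\text{for }\zeta\in\mathcal A ,
\end{equation}
since the probability in the lemma is then at least $\hp^{\otimes n}(\mathcal A)/2$.

Fix $\zeta\in\mathcal A$, and put $x_i'=\psi(\zeta_i')$ and $\Delta=x'-x$. A given position is relabeled with probability at most $C/\sqrt n$, and a given pair with probability at most $C/n$. Since $\Gamma(x')-\Gamma(x)=\ip{F(x)}\Delta+\ip\Delta{W\Delta}$, we get
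\[
\E|\Gamma(x')-\Gamma(x)|\le C(\|F(x)\|+1),\qquad\E\|\tW\Delta\|^2\le C(\|W\|_F^2+1).
\]
In particular, $\E\|F(x')\|^2\le C\tau^2$.

Next condition on $\zeta'$ as well, and put $y=\xi-x'$. Then $\Gamma(\xi)-\Gamma(x')=\ip{F(x')}y+\ip y{Wy}$. The $y_i$ sum to zero within each label, and different labels are independent. So, given at most three other coordinates, the conditional mean of $y_i$ is a deterministic $O(1/n)$ multiple of the sum of those among them that share its label. For $i\ne j$ and fixed $f,f'\in\hk$, this gives $|\E\ip f{y_i}\ip{f'}{y_j}|\le C\|f\|\|f'\|/n$. Hence
\[
\E\ip{F(x')}y^2\le C\|F(x')\|^2 .
\]
The same rule shows that $\E\ip{y_i}{y_j}\ip{y_{i'}}{y_{j'}}$ is $O(1/n)$ when exactly three indices are distinct. Applied twice, it gives $O(1/n^2)$ when all four are distinct. The total weight $\sum W_{ij}W_{i'j'}$ of these two kinds of terms is $O(n)$ and $O(n^2)$ respectively. Hence $\E\ip y{Wy}^2\le C(\|W\|_F^2+1)$. Together these bounds prove \eqref{eq:couple}.
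\end{proof}

\begin{lemma}\label{lem:plant}
Assume (G1) and (G2). Fix a partition and a splitting $q$ of $p$ with $\eta_0:=\E\|q(\psi_0)\|^2/\sigma^2>0$. Let $\theta=\theta_n\in(0,1]$. Suppose that either $\theta=1$, or $n\theta^2\to\infty$ and $v=\op(\theta^2)$. Put $I_\theta=\E\,\KL(p+\theta(q-p)\|p)$. Then for every $\eps\in(0,1)$,
\[
L_n\big((1-\eps)\theta^2\eta_0\big)\le(1+\op(1))\,nI_\theta .
\]
\end{lemma}

\begin{proof}
As $\mu_X$ is nonatomic, there is a finite-valued measurable map $x\mapsto q_x$ such that $q_X$ has the law of $q$. Put $g(x)=q_x(\psi_0)$. Given the data, let $Q$ draw the labels independently, with $\zeta_i\sim Q_i:=p+\theta(q_{X_i}-p)$.

Both $\sum_iQ_i$ and $n\hp$ equal $np+\Op(\sqrt n)$. So the count condition of Lemma~\ref{lem:transfer} holds with $T=\Op(1)$. Moreover,
\[
\KL(Q\|\hp^{\otimes n})=\sum_i\KL(Q_i\|p)+\sum_a\sum_iQ_i(a)\log\frac{p(a)}{\hp(a)} .
\]
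The first sum is $(1+\op(1))nI_\theta$. The second is $n\KL(p\|\hp)+\Op(1)=\Op(1)$.

Since $\hp(\psi)=0$, we have $p(\psi)=\Op(n^{-1/2})=\op(\theta)$. Thus $Q_i(\psi)=\theta\{g(X_i)+\op(1)\}$ uniformly in $i$. In both cases for $\theta$, Lemma~\ref{lem:indep} gives $\E_Q\Gamma(x)=n\theta^2\{\sigma^2\eta_0+\op(1)\}$ and allows $\tau=\Op(\sqrt n\theta)=\op(n\theta^2)$. Apply Lemma~\ref{lem:transfer}, with its parameter $\eps$ arbitrarily small, and then \eqref{eq:id}. The additive constants are absorbed because $nI_\theta\ge cn\theta^2\to\infty$ by Pinsker's inequality.
\end{proof}

\begin{lemma}\label{lem:proxy}
$\widehat\lambda_*\le\lambda_*+\op(1)$.
\end{lemma}

\begin{proof}
Fix $\eps\in(0,1)$ and choose cells with $\E\|\phi(Y)-\phi'(Y)\|^2<\eps^2$. With probability tending to one, $\widehat\mu_Y(\|\phi-\phi'\|^2)\le\eps^2$ and $p\ge(1-\eps)\hp$. Work on this event. Let $q\ll\widehat\mu_Y$ and $D=\KL(q\|\widehat\mu_Y)$.

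Project $q$ to the cells, apply \eqref{eq:mix} with $\nu=p$ and $\nu'=\hp$, and lift back to $\Y$ using the conditional laws of $\mu_Y$. The resulting $\tilde q$ has bounded density and satisfies
\[
\KL(\tilde q\|\mu_Y)\le D,\qquad\tilde q(\phi)-m=(1-\eps)(q-\widehat\mu_Y)(\phi').
\]
Hence $\|(q-\widehat\mu_Y)(\phi')\|\le\sqrt{2\lambda_*D}/(1-\eps)$.

For a unit vector $e$, let $Z$ be $\ip e{\phi-\phi'}$ centered under $\widehat\mu_Y$. Then $|Z|\le2M$ and $\widehat\mu_Y(Z^2)\le\eps^2$. For all $\omega\ge0$,
\[
\log\widehat\mu_Y(\exp(\omega Z))\le\min\big\{2M\omega,\ \tfrac12\omega^2\eps^2\exp(2M\omega)\big\}\le\tfrac12\eps'\omega^2 ,
\]
where $\eps'=\max\{\eps,\,8M^2/\log(1/\eps)\}$. To see the last inequality, split at $\exp(2M\omega)=1/\eps$. By \eqref{eq:DV}, $\|(q-\widehat\mu_Y)(\phi-\phi')\|\le\sqrt{2\eps'D}$. Therefore $\widehat\lambda_*^{1/2}\le\lambda_*^{1/2}/(1-\eps)+\sqrt{\eps'}$. Let $\eps\to0$.
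\end{proof}

\section{Auxiliary results}\label{app:aux}

We use the inequalities of Pinsker, Azuma and Efron--Stein in their usual forms. The last of these extends to Hilbert-valued functions coordinate by coordinate. We also use the variational inequality
\begin{equation}\label{eq:DV}
q(f)\le\KL(q\|\nu)+\log\nu(e^f).
\end{equation}

\begin{prop}[Bristiel and Caputo \cite{BC}]\label{aux:BC}
Let $Q$ be a law on the permutations of $N\ge3$ points, with marginals $Q_1,\dots,Q_N$. Then
\[
\sum_{i=1}^N\KL(Q_i\|\mathrm{unif})\le\kappa_N\,\KL(Q\|\mathrm{unif}),\qquad\kappa_N=\frac{N\log N}{\log N!}\le\Big(1-\frac1{\log N}\Big)^{-1}.
\]
\end{prop}

This is the entropy form of \cite[Corollary 1.14]{BC}, which bounds the permanent of a nonnegative $N\times N$ matrix by the product of the $\ell_{\kappa_N}$ norms of its rows. To pass from that form to this one, take the entries $(NQ_i(j))^{1/\kappa_N}$. The product of these entries along a uniform permutation then has mean at most one, and \eqref{eq:DV} gives the claim.

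\begin{prop}[Lebedev and Milin; see {\cite[Section 5.1]{Duren}}]\label{aux:LM}
If $f(y)=\sum_{j\ge1}a_j\sqrt2\cos(j\pi y)$ with real $a_j$, then
\[
\log\int_0^1e^{f(y)}\,dy\le\frac12\sum_{j\ge1}ja_j^2 .
\]
\end{prop}

\end{document}
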